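# CALIBRATION AND SHARPNESS OF THE k NEAREST NEIGHBOUR CONDITIONAL DISTRIBUTION FUNCTION WITH FUNCTIONAL EXPLANATORY VARIABLE: THE CASE OF INTENSIVE SPATIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**JEL Classification:** C14, C21, C53

**Abstract:** When the sites of a spatial sample fill a fixed domain of dimension $M$, the k Nearest Neighbour estimator of the conditional distribution function is in general inconsistent. This paper asks whether it still gives correct prediction probabilities. The covariable is a stationary Gaussian field of curves with spatial regularity $H\in(0,1)$, and the semi-metric uses $q\le\infty$ components. The response follows a Hölder model with a non-degenerate noise field independent of the curves. If $qH<M$, the leave-one-out forecasts are calibrated over the sites but do not concentrate. If $qH>M$, they concentrate at the true response, but calibration fails for explicit noise fields. If $qH=M$, they concentrate and, for sufficiently rough noise, are also calibrated. The convergences hold in probability, uniformly in $k$, and require neither mixing nor a nugget effect.

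**Keywords:** functional data analysis, spatial data analysis, k Nearest Neighbour method, infill asymptotics, calibration, occupation measure.

## 1. Introduction

Curves recorded at spatial sites are often used to predict a real response. The conditional distribution function (cdf) is the natural tool for this purpose, because it supplies prediction intervals as well as point forecasts.

The nonparametric theory for mixing random fields goes back to Tran (1990), and Laksaci and Mechab (2010) treated functional covariables. For the k Nearest Neighbour (kNN) method, Kara, Laksaci, Rachdi and Vieu (2017) obtained results uniform in $k$ for independent curves. Spatial versions were studied by Ahmed, N'diaye, Attouch and Dabo-Niang (2018) and by Bouka (2026). Bouabsa (2022) considered the spatial kNN estimator of the cdf, uniformly in the bandwidth.

Bouabsa (2022) distinguishes the *extensive* asymptotic, in which the domain grows, from the *intensive* one, in which the sites fill a bounded domain. That paper works in the first, as do the spatial studies above. In the second, one observes a single realisation more and more finely, and consistency is generally lost (see Lahiri, 1996).

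An inconsistent estimator may nevertheless be a valid forecast. In the language of Gneiting, Balabdaoui and Raftery (2007), one can ask whether it is *calibrated*, so that its 90% intervals cover 90% of the responses. One can also ask whether it is *sharp*, taken here to mean that it concentrates at the response. These questions do not appear to have been asked for this estimator.

The closest results concern conformal prediction. Mao, Martin and Reich (2024) prove validity on a fixed grid that becomes dense. They use a fixed number of spatial neighbours, and their argument rests on a locally independent component of the response (a nugget). Jiang and Xie (2024) replace this component by a mixing condition. Hore and Barber (2025) obtain validity of a local method for exchangeable data by randomly perturbing the test covariable. In the present work the neighbours are chosen among the curves, all fields are continuous, and the estimator is neither corrected nor randomised.

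The answer depends on the number $q$ of components in the semi-metric, the spatial regularity $H$ of the curves and the dimension $M$ of the domain. Under the hypotheses of Section 3, it is as follows.

| Regime | Calibrated | Sharp |
|---|---|---|
| $qH<M$ | yes | no |
| $qH=M$ | yes, for sufficiently rough noise | yes |
| $qH>M$, including $q=\infty$ | fails for explicit noise fields | yes |

For exponential covariances in the plane, the critical semi-metric is the one with four components.

The number $M/H$ is the classical threshold for local times of Gaussian fields (Pitt, 1978; Geman and Horowitz, 1980), and these suggest the first line of the table. The second line is less expected, since at the threshold there is no local time and nearly all the neighbouring curves come from nearby sites. The proof uses the singularity of the occupation measure to show that the small-scale part of the field acts as a random perturbation of the covariable, much like the one added by Hore and Barber.

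Section 2 defines the estimator, Section 3 lists the hypotheses, and Section 4 contains the results and their proofs.

## 2. The model and its estimator with the kNN method

Let $D=[0,1]^M$. A field $(A_s,B_s)$ with values in $\mathcal G\times\mathbb R$, where $\mathcal G$ is a separable Hilbert space, is observed at the sites
$$s_i=(i_1/n_1,\dots,i_M/n_M),\qquad 1\le i_l\le n_l .$$
There are $N=n_1\cdots n_M$ sites. As usual, $\mathbf n\to\infty$ means that $\min n_l\to\infty$ with bounded ratios $n_l/n_{l'}$. Values at $s_i$ are written $A_i,B_i$, and so on.

Given an orthonormal system $(e_l)$ and $q\in\{1,2,\dots,\infty\}$, put
$$X_s=(\langle A_s,e_l\rangle)_{l\le q},\qquad d(a,a')^2=\sum_{l\le q}\langle a-a',e_l\rangle^2 .$$
Finite $q$ gives the projection semi-metrics, such as that of principal components. A complete system gives the norm of $\mathcal G$. Let $F^a$ be the cdf of $B_s$ given $A_s=a$, assumed to be the same for all $s$.

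Let $\mathcal N_k(i)$ be the set of the $k$ sites $j\ne i$ with the smallest values of $d(A_i,A_j)$, ties being broken by the index. Let $P_k(i)$ be the largest of these $k$ distances. The estimator at the curve $A_i$, computed without $B_i$, is
$$\hat F_{k,i}(b)=\sum_{j\in\mathcal N_k(i)}w_{ij}\,J\Big(\frac{b-B_j}{h_k}\Big),\qquad 
w_{ij}=\frac{L(d(A_i,A_j)/P_k(i))}{\sum_{l\in\mathcal N_k(i)}L(d(A_i,A_l)/P_k(i))}.$$
For $h_k=0$ the factor $J$ is read as $\mathbf 1\{B_j\le b\}$. This is the estimator of Bouabsa (2022), with the support of $L$ rescaled to $[0,1]$.

For $u\in[0,1]^N$, set
$$e(u)=\sup_{0\le\alpha\le1}\big|N^{-1}\#\{i:u_i\le\alpha\}-\alpha\big| .$$
With $U_{k,i}=\hat F_{k,i}(B_i)$, the *calibration error* and the *spread* are
$$\mathcal C_k=e\big((U_{k,i})_i\big),\qquad 
\mathcal S_k=\frac1N\sum_i\int\min(1,|b-B_i|)\,d\hat F_{k,i}(b).$$

The integer $k$ ranges over $[x_{\mathbf n},y_{\mathbf n}]$, where
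$$x_{\mathbf n}\to\infty,\qquad y_{\mathbf n}/N\to0 .$$
The symbols $\sup_k$ and $\inf_k$ refer to this range. Finally, put $r_k=(k/N)^{1/M}$.

## 3. Asymptotic properties

The letters $c,C$ denote positive constants which do not depend on $\mathbf n$, $k$ or the sites. The hypotheses are the following.

- **(H1)** $A$ is a centred stationary Gaussian field on $\mathbb R^M$. For some $H\in(0,1)$, $\mathbb E\,d(A_s,A_t)^2\le C|s-t|^{2H}$. For every finite $p\le q$, the first $p$ coordinates of $X$ have a spectral density matrix $f_p$ with
$$c_p(1+|\xi|)^{-2H-M}I\le f_p(\xi)\le C_p(1+|\xi|)^{-2H-M}I .$$

- **(H2)** For some $\beta_1,\beta_2>0$ and all arguments,
$$|F^{a}(b)-F^{a'}(b')|\le C\big(d(a,a')^{\beta_1}+|b-b'|^{\beta_2}\big).$$

- **(H3)** $B$ has continuous paths. The noise field $\varepsilon_s=F^{A_s}(B_s)$ is independent of the field $A$. For some $K,\gamma>0$,
$$\mathbb P(|\varepsilon_s-\varepsilon_t|\le x)\le C\big(x/|s-t|^K\big)^\gamma,\qquad x>0,\quad s\neq t\in D.$$

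- **(H4)** $L$ is Lipschitz and strictly positive on $[0,1]$. $J$ is a distribution function with $J(-1)=0$ and $J(1)=1$. The bandwidth satisfies $0\le h_k\le r_k^{\beta_1H/\beta_2}$.

**Remarks on the hypotheses**

Hypothesis (H1) holds for $A_s=\sum_l\lambda_l^{1/2}\xi_l(s)e_l$, where $\lambda_l>0$, $\sum\lambda_l<\infty$, and the $\xi_l$ are independent standard Matérn fields of smoothness $H$. The exponential covariance corresponds to $H=1/2$. Hypothesis (H2) is the global form of (K4) in Bouabsa (2022).

The basic example for (H2) and (H3) is $B_s=\Psi(A_s)+G_s$. Here $\Psi$ is Lipschitz for $d$, and $G$ is a continuous standard stationary Gaussian field, independent of $A$, with $\mathbb E(G_s-G_t)^2\ge c|s-t|^{2K}$ on $D$. Then $\beta_1=\beta_2=1$ and $\varepsilon=\Phi(G)$, where $\Phi$ is the standard normal distribution function. One may take $\gamma=1/2$, because
$$|\Phi(g)-\Phi(g')|\ge|g-g'|\min(\Phi'(g),\Phi'(g')),\qquad \mathbb P(\Phi'(G_s)\le t)\le Ct .$$
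In this example the estimator is inconsistent for every $q$. It is carried by a bounded random interval that does not depend on $\mathbf n$, whereas $F^a$ is Gaussian.

Five elementary facts are used below.

**(F1)** A ball of radius $t$ centred at a site contains at most $CNt^M$ other sites. The weights satisfy $c_L/k\le w_{ij}\le C/k$ for some $c_L>0$.

**(F2)** On $D$, the increments of the first $p$ coordinates of $X$ have covariance between two multiples of $|s-t|^{2H}I$. Hence, for finite $p\le q$,
$$\mathbb P(d(A_s,A_t)\le h)\le C_p\big(h/|s-t|^H\big)^p .$$

**(F3)** By Kolmogorov's criterion, $X$ is Hölder on $D$ of every order less than $H$, and $\sup_D|X|$ has all moments. Every site has $k$ other sites within distance $Cr_k$. Therefore, for each $H'<H$, the event
$$\Omega_{\mathbf n}(H')=\{P_k(i)\le r_k^{H'}\text{ for all }i\text{ and all }k\le2y_{\mathbf n}\}$$
has probability tending to one.

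**(F4)** If $q<\infty$, the vector $(X_i)_i$ has a density, so almost surely there are no ties. By Stone's lemma (Stone, 1977; Györfi, Kohler, Krzyżak and Walk, 2002, Chapter 6), a given site then belongs to $\mathcal N_k(i)$ for at most $C_qk$ sites $i$.

**(F5)** Call $k$ *dyadic* if it is a power of two in $[x_{\mathbf n},2y_{\mathbf n}]$. Every $k'\in[x_{\mathbf n},y_{\mathbf n}]$ lies in $(k/2,k]$ for some dyadic $k$. For each $\kappa>0$, the sum of $r_k^\kappa$ over dyadic $k$ tends to zero.

## 4. Result and proof

**Theorem 4.1.** Assume (H1)–(H4).

(i) If $qH<M$, then $\sup_k\mathcal C_k\to0$ in probability, and $\liminf_{\mathbf n}\inf_k\mathbb E\,\mathcal S_k>0$.

(ii) If $qH=M$, then $\sup_k\mathcal S_k\to0$ in probability. If moreover $K<\beta_1H$, then $\sup_k\mathcal C_k\to0$ in probability.

(iii) If $qH>M$, then $\sup_k\mathcal S_k\to0$ in probability. Calibration fails in the following two cases.

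- (a) For each $K\in(0,1)$ there is a standard stationary isotropic Gaussian field $G$, with $\mathbb E(G_s-G_t)^2\asymp|s-t|^{2K}$ on $D$, which has the following property. If $\varepsilon=\Phi(G)$, $K<\beta_1H$ and $y_{\mathbf n}/x_{\mathbf n}\to\infty$, then $\liminf_{\mathbf n}\sup_k\mathbb E\,\mathcal C_k>0$.
- (b) There is $\nu_0<1$ with the following property. If $B$ is a Matérn field of smoothness $\nu>\nu_0$, independent of $A$, and $h_k=0$, then $\liminf_{\mathbf n}\inf_k\mathbb E\,\mathcal C_k>0$.

The uniformity in $k$ covers any data-driven choice of $k$ in the range, common to all sites. Calibration is an average over the sites. Part (iii) shows that the threshold cannot be raised, but it does not assert failure for every noise field.

**Proof**

For a real field $R$ with almost surely distinct values at the sites, define the weighted ranks
$$V^R_{k,i}=\sum_{j\in\mathcal N_k(i)}w_{ij}\mathbf 1\{R_j<R_i\}.$$
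By (H3), $\varepsilon$ is such a field. The proof uses the decomposition
$$U_{k,i}=V^\varepsilon_{k,i}+(U_{k,i}-V^\varepsilon_{k,i})$$
together with the following consequence of Markov's inequality:
$$e(u)\le e(v)+2\Big(N^{-1}\sum_i|u_i-v_i|\Big)^{1/2}. \tag{1}$$
Calibration in (i) and (ii) follows from (1) and Lemmas 4.2 and 4.4. The statements on $\mathcal S_k$ are in Lemma 4.3, and (a) and (b) are Lemma 4.6. ∎

When $q<\infty$, let $\mu$ be the image under $X$ of Lebesgue measure on $D$. Closed balls of $\mathbb R^q$ are written $\mathcal B(x,h)$.

**Lemma 4.1.** Under (H1), if $qH=M$, then $\mu$ is almost surely singular with respect to Lebesgue measure.

Stronger results on the range of the field are due to Talagrand (1998) for fractional Brownian motion, and to Hakiki, Lee and Xiao (2026) for more general Gaussian fields. The direct argument below is in the spirit of the recurrence proofs of Schmidt (1998) and Conze (1999).

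**Proof**

Fix $s$ in the interior of $D$ and $\Gamma>0$, and let
$$E=\{\mu(\mathcal B(X_s,h))\le\Gamma h^q\text{ for all }h>0\}.$$
For $u\ne0$, put $\zeta_t(u)=t^{-H}(X_{s+tu}-X_s)$. Its covariance is at most $C|u|^{2H}I$.

Choose $\kappa\in(H,\min(1,2H))$. Since $|e^{\mathrm ix}-1|\le2|x|^\kappa$ and $\int|\xi|^\kappa\|f_q(\xi)\|\,d\xi<\infty$, the covariance of $\zeta_t(u)$ with any fixed $X_{s'}$ is $O(t^{\kappa-H})$ as $t\to0$.

Suppose that an event $E'$ depends on finitely many $X_{s'}$. The projection of $\zeta_t(u)$ on these variables tends to zero in $L^2$. The residual is Gaussian, is independent of $E'$, and has covariance at most $C|u|^{2H}I$. It lies in $\mathcal B(0,1/2)$ with probability at least $c\min(1,|u|^{-qH})$. Thus
$$\liminf_{t\to0}\mathbb P(E',\,|\zeta_t(u)|\le1)\ge c\,\mathbb P(E')\min(1,|u|^{-M}).$$
The constant $c$ does not depend on $E'$, so by approximation the same inequality holds for $E$.

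Take $h=t^H$, so that $h^q=t^M$. For fixed $T$ and small $t$,
$$\Gamma\ge\mathbb E\big[\mathbf 1_E\,h^{-q}\mu(\mathcal B(X_s,h))\big]\ge\int_{|u|\le T}\mathbb P(E,\,|\zeta_t(u)|\le1)\,du .$$
Fatou's lemma gives
$$\Gamma\ge c\,\mathbb P(E)\int_{|u|\le T}\min(1,|u|^{-M})\,du .$$
Letting $T\to\infty$ yields $\mathbb P(E)=0$.

By Fubini's theorem, almost surely $\sup_h h^{-q}\mu(\mathcal B(x,h))=\infty$ for $\mu$-almost every $x$. By the Hardy–Littlewood maximal theorem, this supremum is finite for Lebesgue-almost every $x$. Hence $\mu$ is singular. ∎

**Lemma 4.2.** Assume (H1), (H4) and $qH\le M$. Let $R$ be any field independent of $A$ with almost surely distinct values at the sites. Then $\sup_k e\big((V^R_{k,i})_i\big)\to0$ in probability.

**Proof**

Fix $\theta\in(0,1/4)$ with $1/\theta$ an integer. Only constants written $C_\theta$ depend on $\theta$. Let $k$ be dyadic and put
$$m=\theta^4k,\qquad r=(m/N)^{1/M},\qquad \tau=c_0r^H .$$
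For large $\mathbf n$ one has $m\ge1$ and $r\le1$.

*Step 1. Separation of the small scales.* Let $\psi$ be smooth and supported in the ball of radius $1/2$ of $\mathbb R^M$, with $\int\psi^2=1$. Let $W$ be an $\mathbb R^q$-valued white noise, and set
$$Z_s=r^{-M/2}\int\psi\big((s-u)/r\big)\,dW(u).$$
Each $Z_s$ is standard normal. The restrictions of $Z$ to two sets at distance greater than $r$ are independent. The spectral density of $\tau Z$ is at most
$$Cc_0^2\,r^{2H+M}(1+r|\xi|)^{-2H-M}I\le Cc_0^2(1+|\xi|)^{-2H-M}I .$$
For small $c_0$ this is at most $f_q$. After enlarging the probability space, one can therefore write
$$X_i=Y_i+\tau Z_i,$$
with $W$ independent of $(Y,R)$.

Condition on $(Y,R)$, and write $\mathbb P_*,\mathbb E_*$ for the conditional law and expectation. Number the sites $1,\dots,N$ in increasing order of $R$. Let $p_j$ be the normal density with mean $Y_j$ and covariance $\tau^2I$, and put
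$$g=\sum_jp_j,\qquad g_i=\sum_{j<i}p_j,\qquad V_i^*=\frac{g_i(X_i)}{g(X_i)} .$$
Let $\omega_q$ be the volume of the unit ball. Call $x\in\mathbb R^q$ *good* if
$$\sum_j\sup_{|y-x|\le\theta^2\tau}|p_j(y)-p_j(x)|\le\theta g(x)
\quad\text{and}\quad 
\omega_q(\theta^2\tau)^qg(x)\ge2k, \tag{2}$$
and *bad* otherwise.

Each supremum in (2) has integral in $x$ at most $C\theta^2$. The second condition reads $g(x)\ge\lambda_kN$, where $\lambda_k=C_\theta(k/N)^{1-qH/M}$. Consequently
$$\frac1N\sum_i\mathbb P_*(X_i\text{ is bad})=\frac1N\int_{\rm bad}g\le C\theta+z_k,
\qquad z_k:=\frac1N\int g\,\mathbf 1\{g<\lambda_kN\}. \tag{3}$$

*Step 2. The $V_i^*$ are nearly uniform on average.* For fixed $x$, the indices $i$ with $g_i(x)\le\alpha g(x)$ form an initial segment. Hence
$$\alpha g(x)\le\sum_ip_i(x)\mathbf 1\{g_i(x)\le\alpha g(x)\}\le\alpha g(x)+\max_jp_j(x).$$
At good points, $\max_jp_j\le C\tau^{-q}\le C\theta g$. At bad points, $\max_jp_j\le g$. Integration and (3) give
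$$\Big|\frac1N\sum_i\mathbb P_*(V_i^*\le\alpha)-\alpha\Big|\le C\theta+z_k. \tag{4}$$

*Step 3. The ranks are close to the $V_i^*$ on average.* Let $S_i(\ell)$ be the number of $j<i$ in $\mathcal N_\ell(i)$, and put
$$\Delta_i=\frac1k\max_{\ell\le k}|S_i(\ell)-\ell V_i^*|\le1,\qquad \bar\Delta=\frac1N\sum_i\Delta_i .$$
For $k'\in(k/2,k]$, list the weights $w_1,\dots,w_{k'}$ in order of distance and put $w_{k'+1}=0$. By (H4), $\sum_\ell|w_\ell-w_{\ell+1}|\le C/k$. Summation by parts gives
$$|V^R_{k',i}-V_i^*|=\Big|\sum_{\ell\le k'}(w_\ell-w_{\ell+1})\big(S_i(\ell)-\ell V_i^*\big)\Big|\le C\Delta_i . \tag{5}$$

Now condition also on $Z_i$, and suppose that $x=X_i$ is good. For $0\le v\le2k$, consider the ball centred at $x$ with volume $v/g(x)$. Its radius is at most $\theta^2\tau$. Let $T(v)$ count the $j\ne i$ with $X_j$ in this ball, and let $T'(v)$ count those with $j<i$.

At most $Cm$ sites lie within distance $r$ of $s_i$. The other $Z_j$ are jointly independent of $Z_i$. By (2), their contributions to $T(v)$ and $T'(v)$ have means within $\theta v+Cm$ of $v$ and $vV_i^*$, respectively. Their variances are at most $Cmk$, since each indicator is correlated with at most $Cm$ others.

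Apply these bounds at $v=\theta k,2\theta k,\dots,2k$, and use monotonicity between these points. The variable
$$\Xi=\sup_{v\le2k}\big(|T(v)-v|+|T'(v)-vV_i^*|\big)$$
then has conditional mean at most
$$C\big(\theta k+m+\theta^{-1}\sqrt{mk}\big)\le C\theta k .$$

If $\Xi<k$, then $T(2k)>k$. As there are no ties, each $\ell\le k$ equals $T(v)$ for some $v\le 2k$, and then $S_i(\ell)=T'(v)$. So $k\Delta_i\le\Xi$. This inequality is trivial if $\Xi\ge k$. Together with (3), it gives
$$\mathbb E_*\bar\Delta\le C\theta+z_k. \tag{6}$$

*Step 4. Concentration.* As in Devroye, Györfi, Krzyżak and Lugosi (1994), Stone's lemma supplies a bounded difference property. Partition $\mathbb R^M$ into cubes of side $r$. The restrictions of $W$ to these cubes are independent. At most $CN/m$ of them affect the sample, and each affects a set $\mathcal J$ of at most $Cm$ sites.

Resample one restriction. For $i\in\mathcal J$, the variable $\Delta_i$ changes by at most one. For $i\notin\mathcal J$, the value $V_i^*$ is unchanged, and so is the order by distance of the sites outside $\mathcal J$. Hence each $S_i(\ell)$ with $\ell\le k$ changes by at most $a_i+a_i'$, where $a_i$ and $a'_i$ are the sizes of $\mathcal J\cap\mathcal N_k(i)$ before and after resampling.

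By (F4), $\sum_i(a_i+a_i')\le Ckm$. Thus $\bar\Delta$ changes by at most $Cm/N$. The same is true of $N^{-1}\#\{i:V_i^*\le\alpha\}$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Both conditional variances are therefore at most $Cm/N$.

Use (4), (6) and Chebyshev's inequality, with $\alpha\in\{0,\theta,\dots,1\}$. Outside an event of probability at most $C_\theta k/N$,
$$e(V^*)+\bar\Delta\le C(\theta+z_k).$$
These probabilities have a vanishing sum over dyadic $k$. By (1) and (5), with probability tending to one,
$$\sup_ke\big((V^R_{k,i})_i\big)\le C\Big(\theta+\max_{k\text{ dyadic}}z_k\Big)^{1/2}. \tag{7}$$

*Step 5. Regions of low density are negligible.* Let $\chi:\mathbb R^q\to[0,1]$ be Lipschitz with compact support. Since $Y_j=X_j-\tau Z_j$,
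$$z_k\le\lambda_k\int\chi+\frac1N\int(1-\chi)g
\le\lambda_k\int\chi+\frac1N\sum_j\big(1-\chi(X_j)\big)+{\rm Lip}(\chi)\,\tau\Big(\sqrt q+\frac1N\sum_j|Z_j|\Big).$$
The factor multiplying ${\rm Lip}(\chi)$ has mean at most $Cr_k^H$. By (F5), its maximum over dyadic $k$ tends to zero in probability. The middle term is a Riemann sum and converges almost surely to $\int(1-\chi)\,d\mu$.

If $qH<M$, then $\max_k\lambda_k\to0$, and one takes $\chi=1$ on $X(D)$.

If $qH=M$, then $\lambda_k=C_\theta$. By Lemma 4.1, the quantity $C_\theta\int\chi+\int(1-\chi)\,d\mu$ can be made arbitrarily small.

In both cases $\chi$ can be chosen from a fixed countable family, depending on the path of $X$ but not on $\mathbf n$. Hence $\max z_k\to0$ in probability. Letting $\theta\to0$ in (7) completes the proof. ∎

**Remark 4.1.** The independence of $R$ and $A$ served only to make $W$ independent of $(Y,R)$. Suppose instead that $(X,B)$ is a stationary Gaussian field with spectral density at least $c(1+|\xi|)^{-2H-M}I_{q+1}$. Then Step 1 can be carried out with $R=B$. This gives calibration for $qH\le M$ and $h_k=0$. It covers the linear model whose noise is Matérn with the same smoothness $H$ as the curves, a boundary case excluded by $K<\beta_1H$.

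**Remark 4.2.** Take $M=1$, $q=2$, $H=1/2$, a constant kernel and $R_s=s$. Lemma 4.2 says that the proportion of the $k$ nearest values coming from the past is asymptotically uniform over the sites. For planar Brownian motion, this is what the exponential occupation law of Kallianpur and Robbins (1953) suggests.

The next lemma locates the neighbours in space. Put
$$\pi_k(\delta)=\frac1{Nk}\#\{(i,j):j\in\mathcal N_k(i),\ |s_i-s_j|\le\delta\}.$$

**Lemma 4.3.** Assume (H1)–(H4).

(a) If $qH<M$, then for $\delta\le1$ and $k<N$,
$$\mathbb E\,\pi_k(\delta)\le C\big(\delta^{(M-qH)/2}+k/N\big).$$
Moreover, $\liminf_{\mathbf n}\inf_k\mathbb E\,\mathcal S_k>0$.

(b) If $qH\ge M$, then $\sup_k(1-\pi_k(\delta))\to0$ in probability for every $\delta>0$. Moreover, $\sup_k\mathcal S_k\to0$ in probability.

**Proof**

(a) Partition $\mathbb R^q$ into cubes of diameter $h$. On average, at most $C(1+h^{-q})$ of them meet $X(D)$. If $P_k(i)>h$, the cube containing $X_i$ contains at most $k$ sample points. So the expected number of such sites is at most $Ck(1+h^{-q})$.

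By (F1), (F2) and a sum over dyadic shells, the expected number of pairs $i\ne j$ with $|s_i-s_j|\le\delta$ and $|X_i-X_j|\le h$ is at most $CN^2h^q\delta^{M-qH}$. Thus
$$\mathbb E\,\pi_k(\delta)\le C\frac kN(1+h^{-q})+C\frac Nkh^q\delta^{M-qH}.$$
Taking $h^q=(k/N)\delta^{-(M-qH)/2}$ gives the bound.

Choose $\delta$ small, and then $x$ small. By (H3), for large $\mathbf n$ the expected proportion of neighbour pairs with $|\varepsilon_i-\varepsilon_j|>x$ is at least $1/2$. On $\Omega_{\mathbf n}(H/2)$, and for large $\mathbf n$, (H2) forces $|B_i-B_j|\ge cx^{1/\beta_2}$ for these pairs. Since $w_{ij}\ge c_L/k$ and $\sup_kh_k\to0$, the lower bound on $\mathbb E\,\mathcal S_k$ follows.

(b) Suppose first that $qH>M$. Choose a finite $p\le q$ and $H'<H$ with $pH'>M$. By (F2), the expected number of pairs with $|s_i-s_j|>\delta$ and $d(A_i,A_j)\le r_k^{H'}$ is at most
$$C_\delta N^2r_k^{pH'}=C_\delta Nk\,r_k^{pH'-M}.$$
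The first assertion follows from (F3) and (F5).

Now let $qH=M$. Let $Q,Q'\subset D$ be disjoint closed cubes, with occupation measures $\mu_Q,\mu_{Q'}$. For $s\in Q$, (F2) gives $\mathbb E\,\mu_{Q'}(\mathcal B(X_s,h))\le Ch^q$. By Fatou's lemma and Fubini's theorem, almost surely
$$\liminf_{h\to0}h^{-q}\mu_{Q'}(\mathcal B(x,h))<\infty\quad\text{for }\mu_Q\text{-almost every }x .$$

For Radon measures $\sigma,\sigma'$ on $\mathbb R^q$, the ratio $\sigma'(\mathcal B(x,h))/\sigma(\mathcal B(x,h))$ converges $\sigma$-almost everywhere to the density of the absolutely continuous part of $\sigma'$ with respect to $\sigma$ (Mattila, 1995, Chapter 2). By Lemma 4.1, it follows that $h^{-q}\mu_Q(\mathcal B(x,h))\to\infty$ for $\mu_Q$-almost every $x$. A second application of the same theorem shows that $\mu_Q$ and $\mu_{Q'}$ are mutually singular.

Given $\eta>0$, there are therefore open sets $O,O'$ at positive distance from each other with $\mu_Q(O^c)+\mu_{Q'}(O'^c)<\eta$. Call a site *exceptional* if $s_i\in Q$ and $X_i\notin O$, or if $s_i\in Q'$ and $X_i\notin O'$. By weak convergence of the empirical measures, at most $\eta N$ sites are exceptional for large $\mathbf n$.

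Since $P_k(i)\to0$ uniformly, every neighbour pair in $Q\times Q'$ eventually contains an exceptional site. By (F4), there are at most $C\eta Nk$ such pairs, simultaneously for all $k$. Finitely many products $Q\times Q'$ cover $\{(s,t)\in D^2:|s-t|>\delta\}$, which proves the first assertion.

In both cases,
$$\mathcal S_k\le\sup_{|s-t|\le\delta}|B_s-B_t|+C(1-\pi_k(\delta))+h_k .$$
The second assertion follows from the continuity of $B$. ∎

**Lemma 4.4.** Assume (H1)–(H4). If $qH<M$ or $K<\beta_1H$, then
$$\sup_k\frac1N\sum_i|U_{k,i}-V^\varepsilon_{k,i}|\to0\quad\text{in }L^1.$$

**Proof**

Fix $H'<H$, with $K<\beta_1H'$ in the second case. Work on $\Omega_{\mathbf n}(H')$, and let $j\in\mathcal N_k(i)$. If $B_j\ge B_i-h_k$, then (H2) and (H4) give
$$\varepsilon_j\ge F^{A_j}(B_i-h_k)\ge\varepsilon_i-Cr_k^{\beta_1H'} .$$
A symmetric bound holds if $B_j\le B_i+h_k$. Hence
$$J\big((B_i-B_j)/h_k\big)=\mathbf 1\{\varepsilon_j<\varepsilon_i\}\quad\text{unless}\quad|\varepsilon_i-\varepsilon_j|\le Cr_k^{\beta_1H'} .$$

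For dyadic $k$, let $\Pi_k$ be the proportion of neighbour pairs satisfying the last inequality. For every $k'\in(k/2,k]$, the average in the lemma is at most $C\Pi_k$. By (H3), for every $\delta>0$,
$$\mathbb E\,\Pi_k\le\mathbb E\,\pi_k(\delta)+C\big(r_k^{\beta_1H'}/\delta^K\big)^\gamma .$$

If $qH<M$, take $\delta=r_k^\eta$ with $0<\eta K<\beta_1H'$, and use Lemma 4.3(a).

If $K<\beta_1H'$, take $\delta=r_k^{1+\eta}$ with $\eta>0$ and $(1+\eta)K<\beta_1H'$. Then (F1) gives $\pi_k(\delta)\le Cr_k^{\eta M}$.

In either case $\mathbb E\,\Pi_k\le Cr_k^\kappa$ for some $\kappa>0$. Now (F5) gives convergence in probability, and the averages are bounded by one. ∎

Above the threshold, the spatial neighbours of a site tend to be among its functional neighbours. Put
$$m_i(\rho)=\#\{j:|s_j-s_i|\le\rho r_k,\ \varepsilon_j<\varepsilon_i\}.$$

**Lemma 4.5.** Assume (H1)–(H4) and $qH>M$. There is $\vartheta>M$ such that, for $\alpha,\rho\in(0,1]$,
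$$\mathbb P(V^\varepsilon_{k,i}\le\alpha\mid\varepsilon)\le C\rho^\vartheta\quad\text{on }\{m_i(\rho)>2\alpha k/c_L\}.$$
The constants do not depend on the law of $\varepsilon$.

**Proof**

Choose a finite $p\le q$ and $\eta>0$ with $\vartheta=(1-\eta)pH>M$. Put $h=(\rho^{1-\eta}r_k)^H$, and condition on $\varepsilon$.

By the equivalence of Gaussian moments, for every $l\ge1$, each site counted in $m_i(\rho)$ satisfies
$$\mathbb P(d(A_i,A_j)>h)\le C_l\rho^{\eta Hl}.$$
Take $l$ with $\eta Hl\ge\vartheta$. By Markov's inequality, at least half of these sites have $d(A_i,A_j)\le h$, except with probability $C\rho^\vartheta$.

For small $c$, at most $k/2$ other sites lie within $cr_k$ of $s_i$. By (F1) and (F2), the expected number of more distant sites with $d(A_i,A_j)\le h$ is at most
$$Ch^p\sum_{|s_j-s_i|>cr_k}|s_j-s_i|^{-pH}\le Ch^pNr_k^{M-pH}=Ck\rho^\vartheta .$$
So, except with probability $C\rho^\vartheta$, at most $k$ other sites have $d(A_i,A_j)\le h$. In that case all of them belong to $\mathcal N_k(i)$.

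Outside these two exceptional events, $V^\varepsilon_{k,i}\ge c_Lm_i(\rho)/(2k)>\alpha$. ∎

**Lemma 4.6.** Statements (a) and (b) of Theorem 4.1(iii) hold.

**Proof**

Let $\varepsilon=\Phi(G)$, where $G$ is a standard stationary Gaussian field, and put $v(u)=\mathbb E(G_u-G_0)^2$.

Fix $\rho\le 1$, and consider a site farther than $\rho r_k$ from the boundary of $D$. The proportion of the remaining sites tends to zero uniformly in $k$. For large $\mathbf n$ there are at least $c_1\rho^Mk$ pairs of sites $\{s_i+u,s_i-u\}$ with $\rho r_k/2\le|u|\le\rho r_k$, where $c_1$ does not depend on $\rho$.

Put $\alpha=c_Lc_1\rho^M/5$. Since $\vartheta>M$, one can fix $\rho$ so small that the bound $C\rho^\vartheta$ of Lemma 4.5 is at most $\alpha/4$.

The increments $G_{s_i+u}-G_{s_i}$ and $G_{s_i-u}-G_{s_i}$ have correlation $1-v(2u)/(2v(u))$. The probability that both are positive tends to zero as this correlation tends to $-1$. So there is $\eta>0$ for which this probability is at most $\alpha/8$ whenever
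$$v(2u)\ge(4-\eta)v(u)\qquad\text{for }\rho r_k/2\le|u|\le\rho r_k. \tag{8}$$

Assume (8). With probability at least $1-\alpha/4$, at least half of the pairs contain a site where $\varepsilon$ is smaller than $\varepsilon_i$. In that case $m_i(\rho)>2\alpha k/c_L$. Lemma 4.5 now gives $\mathbb P(V^\varepsilon_{k,i}\le\alpha)\le\alpha/2$.

Moreover,
$$\#\{i:U_{k,i}\le3\alpha/4\}\le\#\{i:V^\varepsilon_{k,i}\le\alpha\}+\frac4\alpha\sum_i|U_{k,i}-V^\varepsilon_{k,i}| .$$
In case (b) the last sum vanishes. In case (a) its mean is $o(N)$ by Lemma 4.4. Hence
$$\mathbb E\,\mathcal C_k\ge\alpha/4-o(1),$$
uniformly over the $k$ that satisfy (8). It remains to verify (8).

In case (b), let $G$ be the standardised field $B$. For a Matérn covariance, $v(2u)/v(u)\to4^{\min(\nu,1)}$ as $u\to0$. Choose $\nu_0<1$ with $4^{\nu_0}>4-\eta$. Then (8) holds for all $k$ in the range once $\mathbf n$ is large.

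In case (a), let $G$ have covariance proportional to $\sum_{l\ge0}\Lambda^{-2lK}\exp(-\Lambda^{2l}|u|^2)$, where $\Lambda$ is large. Up to a constant factor,
$$v(u)=\sum_{l\ge0}\Lambda^{-2lK}\big(1-e^{-\Lambda^{2l}|u|^2}\big),$$
which is of order $|u|^{2K}$ on bounded sets.

Put $t_j=\Lambda^{-j-K/2}$, and let $t_j/4\le|u|\le t_j$. For $l\le j$ one has $\Lambda^{2l}|u|^2\le\Lambda^{-K}$. Doubling $u$ therefore multiplies each of these terms by at least $4-8\Lambda^{-K}$. The term $l=j$ is at least $c\Lambda^{-2jK-K}$, whereas the terms $l>j$ sum to at most $2\Lambda^{-2jK-2K}$. Thus
$$v(2u)\ge\big(4-O(\Lambda^{-K})\big)v(u),$$
uniformly in $j$.

Fix $\Lambda$ so that this factor exceeds $4-\eta$. Since $y_{\mathbf n}/x_{\mathbf n}\to\infty$, for large $\mathbf n$ the range contains a $k$ with $t_j/2\le\rho r_k\le t_j$ for some $j$. This $k$ satisfies (8). ∎

For $\alpha\in(0,1)$, let $\mathcal M_k(\alpha)$ be the proportion of sites at which $B_i$ falls outside the prediction interval
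$$\{b:\alpha/2<\hat F_{k,i}(b)\le1-\alpha/2\}.$$
The final result shows that, for rough noise, these intervals lose at most a constant factor above the threshold.

**Corollary 4.1.** Assume (H1)–(H4), and also $K<\beta_1H$ if $qH\ge M$.

(a) If $qH\le M$, then $\sup_k\sup_\alpha|\mathcal M_k(\alpha)-\alpha|\to0$ in probability.

(b) If $qH>M$, then $\limsup_{\mathbf n}\sup_k\mathbb E\,\mathcal M_k(\alpha)\le C\alpha$. The constant depends neither on $\alpha$ nor on the response model.

**Proof**

Part (a) follows from $|\mathcal M_k(\alpha)-\alpha|\le2\mathcal C_k$.

For (b), take $\mathbf n$ so large that $\alpha x_{\mathbf n}\ge1$. For $\rho\le1$, partition $D$ into at most $C(\rho r_k)^{-M}$ cubes of diameter at most $\rho r_k$. Each cube contains at most $1+2\alpha k/c_L$ sites with $m_i(\rho)\le2\alpha k/c_L$. So there are at most $CN\alpha\rho^{-M}$ such sites in all.

Let $l_i$ be the first integer $l\ge0$ with $m_i(2^{-l})\le2\alpha k/c_L$. At most $CN\alpha2^{lM}$ sites have $l_i=l$. By Lemma 4.5,
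$$\mathbb P(V^\varepsilon_{k,i}\le\alpha\mid\varepsilon)\le C2^{-l_i\vartheta},$$
this bound being trivial when $l_i=0$. Therefore
$$\frac1N\sum_i\mathbb P(V^\varepsilon_{k,i}\le\alpha)\le C\alpha\sum_{l\ge0}2^{l(M-\vartheta)}\le C\alpha .$$
The same argument with $-\varepsilon$ bounds the upper tail. Lemma 4.4 transfers both bounds to $U_{k,i}$ at level $\alpha/2$. ∎
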